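# A shortest-path proof of the convex hull theorem for dual network sets with a single integer variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be the set of solutions of $Ax\ge b$ in which one prescribed variable is integer, where $A$ is totally unimodular and no row of $A$ has more than two nonzero entries. Di Summa described the convex hull of $X$ by inequalities associated with cycles of a graph. We give a short elementary proof of this description: one shortest-path computation writes any point satisfying the inequalities as a convex combination of at most two points of $X$. We also observe that cycles with two arcs, which the original statement leaves out, must be included.

**Keywords:** mixed-integer programming, convex hull descriptions, shortest paths.

## 1 Introduction

Conforti et al. [2] gave an extended formulation for the mixed-integer sets $X=\{x\in\mathbb R^n: Ax\ge b,\ x_i\in\mathbb Z \text{ for } i\in I\}$ in which $A$ is totally unimodular and has at most two nonzero entries in each row. Zambelli [8] recently showed that linear optimization over these *dual network sets* takes strongly polynomial time. He lists the description of $\operatorname{conv}(X)$ in the original variables as an open problem. For $|I|=1$, such a description was found by Di Summa [4], and this note gives a simpler proof of his theorem.

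The proof in [4], the only one we know of, classifies valid inequalities. It starts from the fact that split cuts describe $\operatorname{conv}(X)$ [3] and represents each cut by Farkas multipliers. It then passes to extreme rays of cones of multipliers, identifies these rays with cycles, and determines which cycles and disjunctions yield a cut. We need none of these steps. Given a point that satisfies the proposed inequalities, we use its scaled slacks as arc lengths, and the resulting distances tell us how to round the point down and up. Once the system is written as difference constraints, the only tools are a telescoping sum and the triangle inequality.

The ingredients have earlier sources. Looking for two points on the neighboring integer levels is the idea behind the membership linear program of Bonami [1, Proposition 2]. Conditions (9) below are essentially his constraints after a change of variables, and the case distinction in our Lemma 2 parallels [1, Lemma 8]. Inequality (7) and the proof of its validity are standard mixed-integer rounding (see [7]). Solving difference constraints by shortest-path distances is classical (see [5]). Our contribution is to combine these ideas into a direct proof, which invokes none of these results.

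Section 2 states the theorem and explains a small correction to its original wording. Section 3 contains the proof.

## 2 The convex hull

Let $X=\{x\in\mathbb R^n: Ax\ge b,\ x_n\in\mathbb Z\}$, with $A$ as above and $b$ real. We use the same normal form as [2, 4]. By the theorem of Heller and Tompkins [6], the signs of some columns of such a matrix can be reversed so that each row with two nonzero entries has one $+1$ and one $-1$. Zero rows may be disregarded, as they are either redundant or infeasible. The system then reads

$$x_i-x_j\ge d_{ij},\qquad (i,j)\in D, \tag{1}$$

$$x_i\ge l_i,\qquad i\in L, \tag{2}$$

$$x_i\le u_i,\qquad i\in U, \tag{3}$$

where $L,U\subseteq\{1,\dots,n\}$ and $D$ is a set of ordered pairs of distinct indices. As in [4], the bounds on $x_n$, if present, are taken to be integers, since rounding them inwards does not change $X$.

Put $x_0:=0$. Apart from the bounds on $x_n$, each constraint can be written as $x_i-x_j\ge b_e$ with $i,j\in\{0,\dots,n\}$. We represent it by an arc $e=(i,j)$ of weight $b_e$ in a directed graph $\mathcal N$ on the nodes $0,\dots,n$. No arc joins $0$ and $n$, so there are four types of arcs:

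(a) arcs incident with neither $0$ nor $n$, which come from (1);

(b) arcs incident with $n$, which also come from (1);

(c) arcs $(i,0)$ of weight $l_i$, which come from (2);

(d) arcs $(0,i)$ of weight $-u_i$, which come from (3).

Merging node $n$ into node $0$, while keeping all arcs with their types and weights, gives the graph $\mathcal G$ of [4].

Consider an undirected cycle $\mathcal C$ of $\mathcal G$ with nodes $i_0=0,i_1,\dots,i_k,i_{k+1}=0$ and arcs $e_0,\dots,e_k$. Here $k\ge1$, the nodes $i_0,\dots,i_k$ are distinct, and $e_t$ joins $i_t$ and $i_{t+1}$ in either direction. We call $\mathcal C$ *admissible* if $e_0$ has type (b) and $e_k$ has type (c) or (d).

An arc $e_t$ is *forward* if $e_t=(i_t,i_{t+1})$, and *backward* otherwise. Let $T^+_{\mathcal C}$ and $T^-_{\mathcal C}$ be the sets of indices of the forward and backward arcs, and set

$$b^{\pm}_{\mathcal C}:=\sum_{t\in T^{\pm}_{\mathcal C}}b_{e_t},\qquad \beta_{\mathcal C}:=b^+_{\mathcal C}-b^-_{\mathcal C},\qquad \varepsilon_{\mathcal C}:=\begin{cases}0&\text{if } e_0 \text{ is forward},\\-1&\text{if } e_0\text{ is backward}.\end{cases} \tag{4}$$

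We write $f(\gamma):=\gamma-\lfloor\gamma\rfloor$.

**Theorem 1 (Di Summa [4], with two-arc cycles included)** *A point $x\in\mathbb R^n$ belongs to $\operatorname{conv}(X)$ if and only if it satisfies* (1)–(3) *and, for every admissible cycle $\mathcal C$,*

$$\sum_{t\in T^+_{\mathcal C}}(x_{i_t}-x_{i_{t+1}})+\big(\varepsilon_{\mathcal C}+f(\beta_{\mathcal C})\big)x_n\ \ge\ b^-_{\mathcal C}+f(\beta_{\mathcal C})\lfloor\beta_{\mathcal C}+1\rfloor. \tag{5}$$

The only difference in the family of inequalities is that [4] writes $k\ge2$ where we write $k\ge1$. This change is necessary. For the system $x_2-x_1\ge\frac12$, $x_1\ge0$, with $x_2$ integer, $\mathcal G$ has just two arcs and hence no cycle with $k\ge 2$. The point $(0,\frac12)$ satisfies the system, although $x_2\ge1$ throughout $X$. The cycle with $k=1$ supplies exactly this missing inequality. When $\mathcal G$ has no admissible two-arc cycle, the two descriptions are identical.

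## 3 Proof of the theorem

We work in $\mathcal N$. Paths and walks may traverse arcs in either direction, and paths do not repeat nodes. The arcs of an admissible cycle form a path $n,i_1,\dots,i_k,0$ in $\mathcal N$, with the same forward and backward arcs. Every path from $n$ to $0$ arises in this way, so we identify admissible cycles with $n$–$0$ paths.

For an arc $e=(i,j)$ of $\mathcal N$, let $s_e(x):=x_i-x_j-b_e$ be the slack of its constraint. Fix an $n$–$0$ path $\mathcal C$ and drop the subscript $\mathcal C$. Let $s^+$ and $s^-$ be the total slacks at $x$ of its forward and backward arcs. Telescoping along the path gives

$$s^+-s^-=x_n-\beta. \tag{6}$$

Since $x_{i_0}=0$ while the path starts at $n$, the sum in (5) equals $s^++b^+-x_n$ if $e_0$ is forward, and $s^++b^+$ if $e_0$ is backward. In both cases, adding $\varepsilon x_n$ gives $s^++b^+-x_n$, which equals $s^-+b^-$ by (6). Hence (5) is the inequality

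$$s^-\ \ge\ f(\beta)\big(\lfloor\beta\rfloor+1-x_n\big). \tag{7}$$

The next lemma turns this inequality into a lower bound on a path length.

**Lemma 2** *Let $x$ satisfy* (1)–(3)*, with $x_n=\alpha+\lambda$, $\alpha\in\mathbb Z$ and $0<\lambda<1$. If $x$ satisfies* (7) *for an $n$–$0$ path, then for that path*

$$\frac{s^+}{\lambda}+\frac{s^-}{1-\lambda}\ \ge\ 1. \tag{8}$$

*Proof.* Both $s^+$ and $s^-$ are nonnegative. If $\beta\le\alpha$, then (6) gives $s^+\ge\lambda$. If $\beta\ge\alpha+1$, then (6) gives $s^-\ge1-\lambda$. Either bound implies (8).

Otherwise $\beta=\alpha+f(\beta)$, and (7) reads $s^-\ge f(\beta)(1-\lambda)$. By (6),

$$s^+=s^-+\lambda-f(\beta)\ \ge\ \big(1-f(\beta)\big)\lambda .$$

So the two terms in (8) are at least $1-f(\beta)$ and $f(\beta)$, respectively. □

*Proof of Theorem 1.* For necessity it suffices to check (7) for $x\in X$. If $x_n\ge\lfloor\beta\rfloor+1$, the right-hand side is nonpositive, while $s^-\ge0$. Otherwise $q:=\lfloor\beta\rfloor-x_n\ge0$, and (6) gives

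$$s^-\ \ge\ \beta-x_n=f(\beta)+q\ \ge\ f(\beta)(1+q),$$

which is (7).

For sufficiency, let $x$ satisfy (1)–(3) and all inequalities (7). If $x_n$ is an integer, then $x\in X$. Otherwise write $x_n=\alpha+\lambda$ with $\alpha\in\mathbb Z$ and $0<\lambda<1$. Give each arc $e$ the nonnegative length $s_e(x)/\lambda$ when it is traversed forward, and $s_e(x)/(1-\lambda)$ when it is traversed backward.

Let $\operatorname{dist}(i)$ be the minimum length of a walk from $i$ to $0$, or $+\infty$ if there is none. As lengths are nonnegative, a finite minimum is attained by a path. The length of an $n$–$0$ path is the left-hand side of (8), so $\operatorname{dist}(n)\ge1$ by Lemma 2. Therefore the numbers

$$\pi_i:=\min\{1,\operatorname{dist}(i)\},\qquad i=0,\dots,n,$$

satisfy $\pi_0=0$ and $\pi_n=1$. The triangle inequality survives truncation at $1$, again because lengths are nonnegative. Thus, for every arc $e=(i,j)$,

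$$\pi_i-\pi_j\le\frac{s_e(x)}{\lambda},\qquad \pi_j-\pi_i\le\frac{s_e(x)}{1-\lambda}. \tag{9}$$

Define

$$y:=x-\lambda\pi,\qquad z:=x+(1-\lambda)\pi .$$

Then $y_0=z_0=0$, in agreement with our convention. By (9), for every arc $e=(i,j)$,

$$s_e(y)=s_e(x)-\lambda(\pi_i-\pi_j)\ge0,\qquad s_e(z)=s_e(x)-(1-\lambda)(\pi_j-\pi_i)\ge0 .$$

Moreover, $y_n=\lfloor x_n\rfloor$ and $z_n=\lceil x_n\rceil$. These values satisfy any bounds on $x_n$, since those bounds are integers. Hence $y,z\in X$, and $x=(1-\lambda)y+\lambda z\in\operatorname{conv}(X)$. □

The proof also solves the separation problem. Given a solution $x$ of (1)–(3) with $x_n\notin\mathbb Z$, one run of Dijkstra's algorithm computes all the distances. If $\operatorname{dist}(n)<1$, then by Lemma 2 the point $x$ violates inequality (5) for a shortest $n$–$0$ path. Otherwise $y$ and $z$ certify that $x\in\operatorname{conv}(X)$.
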